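# How Much Can Status Be Worth? Tight Boundaries for Task-Success Probability in Multi-Server, Multi-Resource Loss Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compute-first networking, access points (APs) forward tasks on the basis of delayed server status. We determine how much that status can be worth in the worst case. We consider Poisson arrivals, $N$ servers without waiting room, arbitrary downward-closed resource constraints, and service times $S$ of mean $1/\mu$ that are independent of task type and server. APs act on status and keep no record of tasks not yet reflected in it. Let $H$ be the lag from status generation to task delivery. Let $P_0$ be the best success probability of static forwarding, which uses no status and has a product-form expression. Suppose that some status-driven rule succeeds with probability $P$. We prove two boundaries. As $P\to1$,
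$$P_0\ge\theta-o(1),\qquad \theta=\sup_{t>0}\ \mu\int_0^t\Pr\{H>v\}\Pr\{S>t-v\}\,dv .$$
For fixed $P$ and $N\to\infty$, $P_0\ge(1-o(1))\,P\ln\ln N/(4\ln N)$. The constant $\theta$ is optimal when lags are independent across tasks. The constant $4$ is optimal for zero lag and constant service times. For independent lags arising from exponential links and periodic updates, exponential or constant service times, and fixed $P<1$, the worst-case $P_0$ has exact order $\max\{\min(1,\mu\mathbb E H),\ \ln\ln N/\ln N\}$.

## I. Introduction

An edge server must fit each new task around the tasks it already holds, which occupy memory, accelerator slots and data locks. In compute-first networking (CFN), servers report their status to APs, and the APs use these reports to choose a destination for each task. A report ages on the uplink, in the AP's cache, and while the task crosses the downlink. The total lag $H$ is called the *holding window*.

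Qi et al. [1] asked how the task-success probability depends on this lag. For one server with identical threads, they replaced the AP's rule by a forwarding probability and applied Erlang's loss formula. Their simulations showed that faster updates help surprisingly little. They left multiple servers for future work, and suggested a learned score for heterogeneous resources. Subsequent studies design status representations and update rules for offloading [2], [3].

Behind these efforts lies a basic question. How much better than fixed forwarding probabilities can *any* use of status be? With heterogeneous resources, the status tells the AP which tasks a server can still host, and this knowledge can be worth an unbounded factor. We show that the factor is limited by the holding window and by the number of servers, however complicated the resources are.

The proofs turn an adaptive rule into a static one. Tasks whose holding windows share an instant are forwarded in ignorance of each other. They are therefore conditionally Poisson, and their conditional law is a static rule. When status is fresh, this argument gives nothing. We then freeze the conditional laws along one run of the adaptive rule and bound the resulting partition function by Hölder's inequality.

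Our contributions, for the model of Section III, are as follows.

- We prove an **age boundary** that does not depend on the servers, the resources or the load (Theorem 1). For independent windows it is exact as $P\to1$ and as the delays shrink (Theorem 3).
- We prove a **server-count boundary**: for fixed $P$, status is worth at most a factor $(4+o(1))\ln N/\ln\ln N$ (Theorem 2). The constant is attained for zero delay and constant service times (Theorem 4).
- For independent windows with the link laws of [1], and exponential or constant service times, the two boundaries together give the **exact order** of the worst case (Theorem 5). The matching examples need only $O(\ln^2N)$ unit resources per server.

## II. Related Work

Age of Information measures freshness without reference to the decisions it supports [4]. Delayed information in load balancing has been studied through herding [5] and heavy-traffic limits [6], [7]. Xu and Zhong [8] study how information and memory affect capacity, and Moeller and Krishnamachari [9] compute the regret of stale snapshots in networked decisions. These works do not treat loss servers with general packing constraints.

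For a single pool of identical threads, static admission is within a factor of two of optimal [10]. For loss networks, there are near-optimal controls when requests are small [11] and linear-programming bounds for a given instance [12]. Stationary prophet inequalities cover several structured constraint families [13]. We know of no earlier bound on the gap between static and state-dependent forwarding that is uniform over resource constraints.

The closest results concern stochastic probing and online selection. Gupta, Nagarajan and Singla [14] obtain nonadaptive strategies by sampling a path of an adaptive one, an idea we also use. Li, Liu and Zhang [15] prove a $\Theta(\log n/\log\log n)$ adaptivity gap for Bernoulli probing with binary XOS objectives. General downward-closed constraints are treated in [16]–[18]. In those results, $n$ counts ground elements, whereas our bounds do not depend on the number of types or resources. Moreover, a nonadaptive prober chooses a feasible subset afterwards, whereas our static servers admit greedily in steady state.

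We borrow three further ideas: decoupling by conditional laws [19], the comparison of occupancy with the log-partition function [20], and the information method for set disjointness [21]. No result of [1] is needed in our proofs.

## III. System Model and Problem Formulation

### A. System Model

Tasks reach the APs as a Poisson process of rate $\lambda$. Each task has a type with law $\nu$ on a finite set $\mathcal X$, a service time $S>0$ with mean $1/\mu$, a downlink delay $F$, and private random bits. These marks are mutually independent and i.i.d. across tasks. The offered load is $a=\lambda/\mu$.

Each server has a family of *feasible* multisets of types. The family contains the empty set and is closed under removing tasks. It is otherwise arbitrary and may differ between servers. A system configuration is a multiset on $\mathcal Y=\mathcal X\times\{1,\dots,N\}$, and it is feasible if each server's part is feasible.

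A task passes through three stages.

1. *Forwarding.* It reaches an AP at time $v$, when the newest status there has age $\Delta$. The AP selects a server or drops the task (destination $0$).
2. *Landing.* It lands at time $u=v+F$. Its holding window is $H=\Delta+F$, and its *holding interval* is $[u-H,u]$. Dropped tasks are assigned these quantities too.
3. *Running.* It is either admitted and stays at that server for time $S$, or it is lost. The configuration must remain feasible.

Ages are governed by an environment, such as update epochs and uplink delays, that is independent of the arrivals and the marks above. Given the environment, ages are independent of each other and of those marks, with laws that may depend on $v$. The unconditional law of $\Delta$ does not depend on $v$, and $\mathbb EH<\infty$.

This covers one AP with a stationary age process. It also covers *independent windows*, where the environment is trivial and the ages are i.i.d. That case models many unsynchronized APs.

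Servers start empty at time $0$, and tasks landing earlier are ignored.

### B. System Dynamics and Problem Formulation

***Status-driven rules.*** Let $\mathcal G_s$ be generated by the environment, a shared random seed, and all data of the tasks landing before $s$. In a *status-driven rule*:

- a task's destination is determined by $\mathcal G_{u-H}$ and its own data other than $S$;
- its admission is determined by $\mathcal G_u$ and its own data other than $S$.

Thus status packets may have unlimited size, and servers may reject tasks that fit. The rule's success probability is
$$\limsup_{T\to\infty}\frac{\mathbb E[\text{number of tasks admitted in }[0,T]]}{\lambda T}.$$

***Static rules.*** A *static rule* sends type $x$ to server $i$ with a fixed probability, and servers admit whatever fits. It induces a load $\Lambda:\mathcal Y\to[0,\infty)$ that is *admissible*, meaning $\sum_i\Lambda(x,i)\le a\nu(x)$ for every $x$. Every admissible load arises in this way. For any load, put $|\Lambda|=\sum_y\Lambda(y)$ and
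$$Z(\Lambda)=\sum_{j\ge0}Z_j,\qquad Z_j=\frac1{j!}\sum_{(y_1,\dots,y_j)\text{ feasible}}\ \prod_{l=1}^j\Lambda(y_l),\qquad \alpha(\Lambda)=\frac{\sum_j jZ_j}{Z(\Lambda)}.$$

By the insensitivity theorem for loss networks [22], the stationary configuration under a static rule is a Poisson multiset of mean $\Lambda$ conditioned on feasibility, whatever the law of $S$. Its mean size is $\alpha(\Lambda)$. By Little's law, the best static success probability is
$$P_0=\frac1a\max_{\Lambda\text{ admissible}}\alpha(\Lambda).$$
For one type and one server with $C$ threads, $P_0$ is one minus the Erlang-B blocking probability. In general, $Z$ is a product over servers and $\alpha$ is a sum over servers.

***Window functionals.*** Let $H^{-1}$ be the quantile function of $H$. For $t>0$ define
$$w_t(\tau)=\mu\int_0^{\min(\tau,t)}\Pr\{S>t-v\}\,dv,\qquad \zeta_t=w_t(t)=\mu\,\mathbb E\min(S,t),$$
$$\theta_t(P)=\int_0^Pw_t(H^{-1}(\xi))\,d\xi,\qquad \theta(P)=\sup_{t>0}\theta_t(P),\qquad \theta=\theta(1).$$
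This $\theta$ is the constant in the abstract. The function $w_t$ is nondecreasing and $w_t(\tau)\le\min(\zeta_t,\mu\tau)$. Since $\zeta_t\le1$, both $\theta_t(\cdot)$ and $\theta(\cdot)$ are nondecreasing and $1$-Lipschitz.

**Problem (Value of status).** Suppose that some status-driven rule has success probability at least $P>0$. How small can $P_0$ be, given only $P$, $N$, and the laws of $H$ and $S$?

## IV. Dynamic Analyses

We use the marking theorem and the Mecke formula for Poisson processes [23]. In this section and the next, a rule with success probability at least $P$ is fixed.

### A. Occupancy and the Partition Function

**Lemma 1.** For every load $\Lambda$ and $z>1$, we have $\alpha(\Lambda)\le|\Lambda|$ and $\alpha(\Lambda)\ln z\le\ln Z(z\Lambda)$. If $\Lambda$ is admissible and $0<b\le1$, then
$$Z(\Lambda)\le b^{-aP_0}e^{b|\Lambda|}.\tag{1}$$

*Proof.* Downward closure gives $jZ_j\le|\Lambda|Z_{j-1}$, which proves the first claim. Jensen's inequality gives $Z(z\Lambda)\ge z^{\alpha(\Lambda)}Z(\Lambda)$ for every $z>0$. The second claim follows from $Z(\Lambda)\ge1$. For (1), take $z=b$ and use $Z(b\Lambda)\le e^{b|\Lambda|}$. ∎

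### B. Tasks That Share an Instant of Their Holding Intervals

**Lemma 2.** Let $\zeta_t<1$ and $z=1/\zeta_t$. For all $\varepsilon,c\in(0,1]$,
$$P_0\ln\frac zc\ \ge\ (1-\varepsilon-c+\ln\varepsilon)\,\theta_t(1)+\theta_t(P)\ln\frac z\varepsilon .\tag{2}$$

*Proof.* For $s\ge0$, let $X_s$ be the set of tasks with
$$u-H\le s\le u\le s+t<u+S.$$
Let $Y_s\subseteq X_s$ be the admitted ones. They are all in service at time $s+t$, so $Y_s$ is feasible.

Given $\mathcal G_s$, the tasks landing from $s$ onward form a Poisson process. The destination of a task in $X_s$ depends only on $\mathcal G_s$ and that task's own data. Hence the type–destination pairs in $X_s$ are conditionally Poisson, with a $\mathcal G_s$-measurable mean $\Lambda$ on $\mathcal X\times\{0,\dots,N\}$. Integrating over the landing time gives
$$\sum_{i=0}^N\Lambda(x,i)\le a\zeta_t\,\nu(x),\qquad \mathbb E|\Lambda|=a\theta_t(1).$$

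Let $\Lambda'$ be the restriction of $\Lambda$ to $i\ge1$. Then $z\Lambda'$ is admissible. By the Mecke formula,
$$\mathbb E\Big[\sum_{\sigma\subseteq X_s\text{ feasible}}z^{|\sigma|}\varepsilon^{|X_s|-|\sigma|}\ \Big|\ \mathcal G_s\Big]=Z(z\Lambda')\,e^{-(1-\varepsilon)|\Lambda|},$$
where feasible sets contain no dropped task. Keep only the term $\sigma=Y_s$ and apply Jensen's inequality:
$$\ln Z(z\Lambda')\ge(1-\varepsilon+\ln\varepsilon)|\Lambda|+\mathbb E\big[|Y_s|\mid\mathcal G_s\big]\ln(z/\varepsilon).$$
By (1) with $b=c/z$, the left side is at most $c|\Lambda|+aP_0\ln(z/c)$. Taking expectations gives (2) with $\mathbb E|Y_s|/a$ in place of $\theta_t(P)$.

It remains to show that $\sup_s\mathbb E|Y_s|\ge a\theta_t(P)$. An admitted task landing at $u\in[t,T]$ belongs to $Y_{u-v}$ whenever $0\le v\le\min(H,t)$ and $S>t-v$. Admission is independent of the task's own $S$. Averaged over $S$, the set of such $v$ therefore has measure $w_t(H)/\mu$.

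Write the expected number of tasks admitted in $[t,T]$ as $P'\lambda(T-t)$. Since $w_t$ is nondecreasing, their expected total weight is smallest when they have the shortest windows. Thus
$$\int_0^T\mathbb E|Y_s|\,ds\ge a(T-t)\,\theta_t(P').$$
Let $T\to\infty$ along a sequence with $\lim P'\ge P$. ∎

### C. Freezing an Adaptive Rule

The next lemma shows that the conditional laws of a feasible sequence, used as a static load, have a large partition function. The symbol $\varnothing$ denotes an empty entry, which is ignored when testing feasibility.

**Lemma 3.** Let $Y_1,\dots,Y_n\in\mathcal Y\cup\{\varnothing\}$ be a random sequence that is almost surely feasible. For $y\in\mathcal Y$, put $q_j(y)=\Pr\{Y_j=y\mid Y_{<j}\}$. Let $\Lambda=\sum_jq_j$ and $m=\mathbb E|\Lambda|$. Suppose that $q_j\le R\kappa$ for all $j$, where $R>0$ and the load $\kappa$ are deterministic. Then, for $0<\eta<1$,
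$$(1-\eta)\ln\mathbb E\big[Z(\Lambda)e^{-\eta|\Lambda|}\big]\ \ge\ \eta m\Big(\ln\frac1\eta-\eta\ln R-1\Big)-\eta n|\kappa| .\tag{3}$$

*Proof.* Write $\mathbb E_j$ for expectation given $Y_{\le j}$. For a word $\omega=(\omega_{j+1},\dots,\omega_n)$ over $\mathcal Y\cup\{\varnothing\}$, set
$$\kappa(\omega)=\prod_{l:\,\omega_l\ne\varnothing}\kappa(\omega_l),\qquad \rho_j(\omega)=\mathbb E_j\Big[\prod_{l>j}e^{-\eta|q_l|}\prod_{l:\,\omega_l\ne\varnothing}q_l(\omega_l)\Big].$$
Define the potential
$$\Psi_j=\sum_\omega\mathbf 1\{Y_{\le j}\,\omega\text{ is feasible}\}\ \kappa(\omega)^\eta\rho_j(\omega)^{1-\eta}.$$
Then $\Psi_n=1$.

Let $\chi(y,\omega)$ indicate that the word $Y_{<j}\,y\,\omega$ is feasible. Separating position $j$ gives
$$\Psi_{j-1}=e^{-\eta(1-\eta)|q_j|}\sum_\omega\kappa(\omega)^\eta\big(\mathbb E_{j-1}\rho_j(\omega)\big)^{1-\eta}\Big[\chi(\varnothing,\omega)+\sum_{y\in\mathcal Y}\kappa(y)^\eta q_j(y)^{1-\eta}\chi(y,\omega)\Big].$$
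Put $g(\varnothing)=1$ and $g(y)=1+R^{-\eta}/\eta$ for $y\in\mathcal Y$. We claim that the bracket is at least $\big(\mathbb E_{j-1}[g(Y_j)\chi(Y_j,\omega)]\big)^\eta$.

If $\chi(\varnothing,\omega)=0$, both quantities vanish by downward closure. Otherwise let $f=\sum_{y\in\mathcal Y}q_j(y)\chi(y,\omega)$. By $q_j\le R\kappa$ and Bernoulli's inequality, the bracket is at least
$$1+R^{-\eta}f\ \ge\ (1+R^{-\eta}f/\eta)^\eta\ \ge\ \big(\mathbb E_{j-1}[g(Y_j)\chi(Y_j,\omega)]\big)^\eta .$$
This proves the claim.

Hölder's inequality gives $(\mathbb E\rho)^{1-\eta}(\mathbb E[g\chi])^\eta\ge\mathbb E[\rho^{1-\eta}g^\eta\chi]$. Applying it for each $\omega$, we obtain
$$\Psi_{j-1}\ge e^{-\eta|q_j|}\,\mathbb E_{j-1}\big[g(Y_j)^\eta\,\Psi_j\big].$$
Iterate this inequality and apply Jensen's inequality. The expected number of nonempty entries is $m$, so
$$\ln\Psi_0\ge\eta m\ln(R^{-\eta}/\eta)-\eta m .$$

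For an upper bound, apply Hölder's inequality to the sum defining $\Psi_0$:
$$\Psi_0\le\Big(\sum_\omega\kappa(\omega)\Big)^\eta\Big(\sum_{\omega\text{ feasible}}\rho_0(\omega)\Big)^{1-\eta}\le e^{\eta n|\kappa|}\,\Big(\mathbb E\big[Z(\Lambda)e^{-\eta|\Lambda|}\big]\Big)^{1-\eta}.$$
The last step uses $\sum_\omega\kappa(\omega)=(1+|\kappa|)^n$. It also uses the expansion of $Z(\sum_lq_l)$, in which the terms that use each index $l$ at most once sum to $\sum_{\omega\text{ feasible}}\prod_{l:\,\omega_l\neq\varnothing}q_l(\omega_l)$. Comparing the two bounds proves (3). ∎

## V. Two Boundaries

Let $h(q)=-q\ln q-(1-q)\ln(1-q)$.

**Theorem 1 (Age boundary).** Suppose that a status-driven rule has success probability at least $P$. For every $t$ with $\zeta_t<1$ and $\theta_t(P)>0$,
$$P_0\ \ge\ \theta_t(P)-\frac{\theta_t(1)\,h(q)}{\ln(1/\zeta_t)},\qquad q=\frac{\theta_t(P)}{\theta_t(1)}.\tag{4}$$
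In particular, $P_0\ge\theta-o(1)$ as $P\to1$, where the error depends only on $P$ and the laws of $H$ and $S$.

*Proof.* In (2), take $c=q$ and $\varepsilon=1-q$, or let $\varepsilon\downarrow0$ if $q=1$. This gives
$$P_0\ln(z/q)\ge\theta_t(P)\ln(z/q)-\theta_t(1)h(q).$$
Since $\ln(z/q)\ge\ln z$, we obtain (4).

As $P\to1$, the right side of (4) tends to $\theta_t(1)$. The condition $\zeta_t<1$ means $t<\operatorname{ess\,sup}S$. The function $t\mapsto\theta_t(1)$ is continuous, and it is nonincreasing beyond $\operatorname{ess\,sup}S$. Its supremum over the permitted $t$ is therefore $\theta$. ∎

**Remark 1.** For constant service times, $\theta=\mathbb E\min(\mu H,1)$. For exponential service times and constant $H$, $\theta=1-e^{-\mu H}$.

The default parameters of [1] are $\mu=30$, two exponential links of rate $100$, and update rate $20$. With a uniform cache age and constant service times, they give $\theta\approx0.90$. At these delays, if status can bring the success probability arbitrarily close to one, static forwarding already achieves about $90\%$, whatever the servers and resources.

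**Theorem 2 (Server-count boundary).** Suppose that a status-driven rule has success probability at least $P>0$. For every $\eta\in(0,1)$,
$$P_0\ \ge\ P\,\eta\left(1-\frac{2+\eta\ln(N/P)}{\ln(1/\eta)}\right).\tag{5}$$
In particular, for fixed $P$ and $N\to\infty$, we have $P_0\ge(1-o(1))\,P\ln\ln N/(4\ln N)$.

*Proof.* Assume that the right side of (5) is positive. Let $M(t)$ be the expected number of tasks in service at time $t$. Admission is independent of a task's own service time. Hence, for $0<r<T$,
$$\int_0^TM(t)\,dt\ge\mathbb E[\text{number admitted in }[0,T-r]]\cdot\mathbb E\min(S,r).$$
It follows that $\limsup_tM(t)\ge aP$. Fix $\varepsilon>0$ and a time $t$ with $M(t)\ge aP-\varepsilon$.

Call a task a *survivor* if $0\le u\le t<u+S$, whether or not it is admitted. Survivors form a Poisson process of total mean at most $a$. Cut $[0,t]$ into $n$ slots, each with at most $a/n$ expected survivors. Let $Y_j$ be the type and server of the first admitted survivor in slot $j$, or $\varnothing$ if there is none. This sequence is feasible. Its expected number of nonempty entries satisfies $m\ge M(t)-a^2/n$.

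The survivors in slot $j$ are independent of $Y_{<j}$. Therefore
$$\sum_iq_j(x,i)\le a\nu(x)/n ,$$
and $\Lambda=\sum_jq_j$ is always admissible.

Apply Lemma 3 with $\kappa(x,i)=Pa\nu(x)/(nN)$ and $R=N/P$, so that $n|\kappa|=Pa$. By (1) with $b=\eta$, the left side of (3) is at most $aP_0\ln(1/\eta)$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives (5). The last assertion follows with $\eta=\ln\ln N/(2\ln N)$. ∎

**Remark 2.** Let $P^*$ be the optimal status-driven success probability, and let $\Gamma=\ln(N/P_0)$. Static rules are status-driven, so $P^*\ge P_0$. Taking $\eta=\ln\Gamma/(2\Gamma)$ in (5) gives
$$P_0\le P^*\le(4+o(1))\,\frac{\Gamma}{\ln\Gamma}\,P_0\qquad(\Gamma\to\infty).$$
The proof of Theorem 2 only needs decisions to be determined by $\mathcal G_u$ and the task's own data other than $S$. When $F$ is constant, it therefore also covers APs that remember every task they have forwarded.

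## VI. Tightness of the Boundaries

Fix the laws of $H$ and $S$, and assume independent windows. Let $\Pi(P,N)$ be the infimum of $P_0$ over all $N$-server systems in which some status-driven rule has success probability at least $P$. The infimum ranges over arrival rates, type distributions and feasible families. Put $\Pi(P)=\inf_N\Pi(P,N)$.

**Theorem 3.** For $0<P<1$, we have $\Pi(P)\le\theta(P)$. Consequently $\lim_{P\uparrow1}\Pi(P)=\theta$. Moreover, if $H=\varepsilon H_0$ with $P$ and the laws of $H_0$ and $S$ fixed, then
$$\Pi(P)=\varepsilon\mu\int_0^PH_0^{-1}(\xi)\,d\xi+o(\varepsilon)\qquad(\varepsilon\to0).$$

**Theorem 4.** If $H=0$ and $S$ is constant, then for fixed $0<P<1$,
$$\Pi(P,N)\sim P\,\frac{\ln\ln N}{4\ln N}\qquad(N\to\infty).$$

**Theorem 5.** Let $H=D+A+F$ with independent $D\sim\mathrm{Exp}(\gamma)$, $A\sim\mathrm{Unif}[0,1/\bar r]$ and $F\sim\mathrm{Exp}(\beta)$. Let $S$ be exponential or constant. For $0<P<1$ and $N\ge16$,
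$$\Pi(P,N)\asymp\max\left\{\min\Big(1,\ \frac\mu\gamma+\frac\mu{2\bar r}+\frac\mu\beta\Big),\ \frac{\ln\ln N}{\ln N}\right\},$$
with constants depending only on $P$. The upper bound is attained by servers with $O(\ln^2N)$ unit resources each.

### A. Threads with Shareable Resources

Choose $N\ge2$, a real number $1\le K\le N$, and integers $C,k\ge1$. Set
$$a=NK,\qquad B=32k,\qquad n=\lceil8\ln a\rceil .$$
Each server has $C$ threads. Each thread owns $n$ rows of $B$ unit resources.

A type is a uniformly random tuple $(x^1,\dots,x^N)$ with $x^i\in\{1,\dots,B\}^n$. At server $i$, the task needs resource $x^i_l$ in every row $l$ of one thread. Two tasks are *compatible* at $i$ if their $i$th vectors differ in every coordinate. A set is feasible at a server if it can be split into $C$ groups of pairwise compatible tasks.

**Lemma 4.** In this system, for every $z>1$,
$$KP_0\le1+C\,\frac{\ln(1+zK)+zKN^{-1/B}}{\ln z}.\tag{6}$$

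*Proof.* Fix an admissible load and a server $i$ with total load $M$. If $M<1$, its mean occupancy is below $1$ by Lemma 1. Otherwise, the law $\pi$ of the vectors offered to it satisfies $\pi\le aB^{-n}$.

Let $f$ be the probability that two independent samples from $\pi$ are compatible. We claim that $\sqrt f\le N^{-1/B}$. Assume $f>0$, put $J=\ln(1/f)$, and let $Q$ be $\pi\otimes\pi$ conditioned on compatibility. With $U$ denoting a uniform law,
$$\mathrm{KL}(Q\|\pi\otimes\pi)=J,\qquad \mathrm{KL}(Q\|U)\le J+2\ln a .$$

Condition on the first $l-1$ coordinates of both vectors. Let $Q_l$ be the resulting law of the $l$th pair, with marginals $p,p'$. The law $Q_l$ vanishes on the diagonal. Its divergence from any product law is therefore at least
$$\mathrm{KL}(Q_l\|p\otimes p')\ge-\ln(1-\langle p,p'\rangle)\ge\langle p,p'\rangle .$$
By Cauchy–Schwarz and the inequality $\|\sqrt p-\sqrt U\|_2^2\le\mathrm{KL}(p\|U)$,
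$$B\langle p,p'\rangle\ge\Big(\sum\sqrt{pp'}\Big)^2\ge1-\|\sqrt p-\sqrt{p'}\|_2^2\ge1-2\,\mathrm{KL}(p\|U)-2\,\mathrm{KL}(p'\|U)\ge1-2\,\mathrm{KL}(Q_l\|U).$$
Average over the conditioning and sum over $l$. The chain rule gives $BJ\ge n-2(J+2\ln a)$. Thus $J\ge4\ln a/(B+2)\ge2\ln N/B$, which proves the claim.

Now $j$ samples are pairwise compatible with probability at most $f^{\lfloor j/2\rfloor}$. At $z$ times the load, one thread therefore has partition function at most $(1+zM)e^{zM\sqrt f}$. The server's partition function is at most the $C$th power of this. By Lemma 1, its mean occupancy is at most
$$C\,\frac{\ln(1+zM)+zMN^{-1/B}}{\ln z}.$$
This expression is increasing and concave in $M$, and the average of $M$ over servers is at most $K$. Averaging gives (6). ∎

**Lemma 5.** There is a forwarding rule with the following properties, whichever status-driven admission rule the servers use.

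1. Tasks receive *nominal destinations* that are i.i.d. uniform and independent of all landing times, windows and service times.
2. A task is sent to its nominal destination, except that it is dropped with probability at most $e^{-N^{1/3}}+K/k$.
3. When a forwarded task lands, any two incompatible tasks among it and those in service at its server have intersecting holding intervals.

*Proof.* Put $p_*=(31/32)^n$. Since $n\le16\ln N+1$ and $\ln(32/31)\le1/31$, we have $Np_*\ge N^{1/3}$.

The AP inspects the tasks that landed before $u-H$ and are in service at that time. If server $i$ holds at most $k$ of them, the new task is compatible with all of them with probability at least $p_*$. The AP *marks* the server if this compatibility holds and an extra coin succeeds. The coin is chosen to make the marking probability exactly $p_*$. If the server holds more than $k$ tasks, the AP marks it by a coin of probability $p_*$ alone.

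The vectors $x^i$ are independent, so the marks are i.i.d. given the past and the task's timing. The nominal destination is uniform among the marked servers, or among all servers if none is marked. Induction in landing order proves property 1.

The AP forwards the task if its nominal destination is marked and held at most $k$ tasks. No server is marked with probability at most $e^{-Np_*}$. The other tasks nominally assigned to a given server form a Poisson stream of rate $K\mu$. That server held more than $k$ tasks with probability at most $K/k$, by Markov's inequality. This proves property 2.

Finally, suppose that two tasks at the same server have disjoint holding intervals. The earlier task was then in the status used for the later one, so they are compatible. ∎

***Proof of Theorem 3.*** Fix $P'\in(P,1)$ and $\delta>0$. Using private bits to break ties, write each window as $H=H^{-1}(\xi)$ with $\xi$ uniform. Call a task *eligible* if $\xi\le P'$. Use the rule of Lemma 5, and let servers admit eligible tasks that fit.

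Tag an eligible task landing at $u$. Consider the other eligible tasks with the same nominal destination that land before $u$ and whose service would cover $u$. They form a Poisson family of mean at most $K$. For $s<u$, let $V(s)$ count those whose holding interval contains $s$. Then
$$\mathbb EV(s)\le K\theta_{u-s}(P')\le K\theta(P').$$

The process $V$ is the difference of two Poisson counting processes, one for left endpoints and one for right endpoints. Kolmogorov's maximal inequality, applied to each, gives
$$\Pr\Big\{\sup_sV(s)>K(\theta(P')+2\delta)\Big\}\le\frac2{\delta^2K}.$$
Take $C=\lceil K(\theta(P')+2\delta)\rceil+1$. Outside this event, no point lies in more than $C$ of the holding intervals, including the tagged one. Such intervals can be split greedily into $C$ families of disjoint intervals. By property 3, the tagged task fits if it is forwarded.

The success probability is thus at least
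$$P'-\frac2{\delta^2K}-\frac Kk-e^{-N^{1/3}}.$$
This exceeds $P$ when first $K$, then $k$, then $N$ are large. Taking $z=N^{1/B}$ in (6) gives $\limsup_{N\to\infty}P_0\le(1+C)/K$. Letting $K\to\infty$, $\delta\to0$ and $P'\downarrow P$ proves $\Pi(P)\le\theta(P)$. The limit as $P\uparrow1$ now follows from Theorem 1.

For the last assertion, put $I=\mu\int_0^PH_0^{-1}(\xi)\,d\xi$. The bound $w_t(\tau)\le\mu\tau$ gives $\theta(P)\le\varepsilon I$, which settles the case $I=0$. Otherwise take $t=\sqrt\varepsilon$. Then
$$w_t(\varepsilon\tau)\ge\varepsilon\mu\min(\tau,\varepsilon^{-1/2})\Pr\{S>\sqrt\varepsilon\},$$
so $\theta_t(P)=\varepsilon I+o(\varepsilon)$. The subtracted term in (4) is $o(\varepsilon)$, because $\theta_t(1)\le\varepsilon\mu\mathbb EH_0$ and $\zeta_t\to0$. ∎

***Proof of Theorem 5.*** For the lower bound, Theorem 2 gives $P_0\ge c_P\ln\ln N/\ln N$ for all $N\ge16$. For bounded $N$, use a small constant $\eta$.

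Next, one summand of $H$ has mean at least $\mathbb EH/3$. An exponential variable, or a uniform variable starting at zero, falls below $\xi$ times its mean with probability at most $\xi$. Hence $\Pr\{H<P\,\mathbb EH/6\}\le P/2$. Take
$$t=\min\big\{P\,\mathbb EH/6,\ (P/(2e))^2/\mu\big\}.$$
Then $\theta_t(P)\ge P\zeta_t/2$, $q\ge P/2$, and $\mu t/2\le\zeta_t\le(P/(2e))^2$. It follows that
$$h(q)\le q\ln(e/q)\le\tfrac12q\ln(1/\zeta_t).$$
By (4), $P_0\ge\theta_t(P)/2\ge P\mu t/8$. This is at least a constant, depending on $P$, times $\min(1,\mu\mathbb EH)$.

For the upper bound, set $\delta=(1-P)/3$ and
$$K=\min\Big\{\frac\delta{\mu\mathbb EH},\ \frac{\delta\ln N}{128\ln\ln N}\Big\}.$$
If $K<2$, the trivial bound $P_0\le1$ suffices, for example with tasks that need no resources. Otherwise take $C=1$ and $k=\lceil K/\delta\rceil$. Then $e^{-N^{1/3}}\le\delta$ and $2B\ln K\le\ln N$.

Use the rule of Lemma 5 and admit whatever fits. A forwarded task can fail only if another task with the same nominal destination lands during its holding interval. This event has probability at most $K\mu\mathbb EH\le\delta$. The success probability is therefore at least $1-3\delta=P$.

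Taking $z=K$ in (6) gives $P_0\le5/K$, as required. Each server has $nB=O(\ln^2N)$ resources. ∎

### B. The Constant Four

***Proof of Theorem 4.*** Theorem 2 gives the lower bound. For the upper bound, normalize $S=1$. Fix an integer $W\ge4$ and put
$$L=W(W+1),\quad G=\log_2N,\quad K=2\Big(1-\frac2W\Big)G,\quad a=NK,\quad j_0=\Big\lceil\frac{\log_2G}{2(1-3/W)}\Big\rceil .$$

A type consists of a phase $\phi\in\mathbb Z_L$ and vectors $x^l\in\mathbb F_2^n$ for $l\in\mathbb Z_L$, all independent and uniform. Its *active indices* are $\phi,\dots,\phi+W-1$. Two tasks are compatible if $\langle x^l,y^l\rangle=0$ for every index $l$ active in both. A set is feasible at a server if it is pairwise compatible or has at most $j_0$ tasks. For each $N$, we take $n$ sufficiently large.

*A status-driven rule.* Form $L$ groups of $\lfloor N/L\rfloor$ servers, indexed by $\mathbb Z_L$. Cut time into slots of length $W^{-2}$. A task of phase $\phi$ in slot $k$ is sent to any server of group $\phi-k$ where it is compatible with all tasks present. It is dropped if there is no such server.

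A task present in that group arrived $\ell$ slots earlier for some $0\le\ell\le W^2=L-W$. It has phase $\phi-\ell$, so it shares $(W-\ell)_+$ active indices with the new task. Let $e_i$ be the total number of shared indices at server $i$. The number of tasks offered to a group in one slot is Poisson with mean $NK/(LW^2)$. By the law of large numbers, with probability tending to one, the average of $e_i$ over the group is at most
$$(1+o(1))\,\frac{K(W+1)}{2W}\le\Big(1-\frac1W\Big)G .$$

For large $n$, with probability as close to one as we wish, the $l$th vectors of all tasks from the preceding time unit are linearly independent for every $l$. On this event, the new task is compatible with the servers independently, with probabilities $2^{-e_i}$. By convexity, it finds no server with probability at most
$$\exp\Big(-\sum_i2^{-e_i}\Big)\le\exp\big(-\lfloor N/L\rfloor N^{-1+1/W}\big).$$
Thus the success probability tends to one as $N\to\infty$.

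*Static rules.* Fix an admissible load and a server with total load $M>0$, and let $Z_j$ refer to that server. For $j\le j_0$, we have $Z_j=M^j/j!$.

For $j>j_0$, fix the phases of $j$ tasks, and let $n_l$ of them have index $l$ active. Since $\sum_ln_l=Wj$, pairwise compatibility imposes
$$\sum_l\binom{n_l}2\ \ge\ \frac12\Big(\frac{W^2j^2}L-Wj\Big)\ \ge\ cj^2,\qquad c=\frac{1-2/W}2,$$
binary equations. The last inequality holds once $N$ is large enough that $j_0\ge W^2$.

Expand the indicator of these equations as an average of characters. Each nontrivial character contains a factor $(-1)^{\langle x^l,y^l\rangle}$. Fix all other vectors. Every remaining factor then depends on at most one of $x^l,y^l$. Lindsey's lemma [24] states that
$$\big|\mathbb E\,f(x)g(y)(-1)^{\langle x,y\rangle}\big|\le2^{-n/2}$$
for independent uniform $x,y\in\mathbb F_2^n$ and $|f|,|g|\le1$. Since the server's load is pointwise at most $a\nu$, we obtain
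$$Z_j\le\frac{M^j}{j!}\,2^{-cj^2}+\frac{a^j}{j!}\,2^{-n/2}\qquad(j>j_0).\tag{7}$$
The second term contributes at most $ae^a2^{-n/2}$ to the mean occupancy. This is negligible for large $n$, uniformly over admissible loads.

Put $c'=(1-3/W)/2$, so that $\log_2G\le4c'j_0$. There are two cases.

- If $M\le j_0G$, use $j-j_0\le j^2/(4j_0)$. The first term of (7), divided by $Z_{j_0}$, is at most $G^{j-j_0}2^{-cj^2}\le2^{-(c-c')j^2}$. The mean occupancy is at most $j_0+o(1)$.
- If $M>j_0G$ and $j>8M/G$, then $M^j/j!\le G^j$ and $cj\ge2\log_2G$. The first term of (7) is at most $G^{-j}$. Since $Z\ge1$, the mean occupancy is at most $8M/G+o(1)$.

Summing over servers gives
$$P_0\le\frac{j_0+o(1)}K+\frac8G=\big(1+O(1/W)+o(1)\big)\frac{\ln\ln N}{4\ln N}.$$

Finally, fix $P'\in(P,1)$. Add a type that fits nowhere and forms a fraction $1-P'$ of all arrivals, leaving the other arrival rates unchanged. Both success probabilities are multiplied by $P'$, so the status-driven one exceeds $P$ for large $N$. Let $W\to\infty$ and $P'\downarrow P$. ∎

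## VII. Discussion

- ***When faster updates stop helping.*** In the setting of Theorem 5, the largest possible gain from status is inversely proportional to $\mu\mathbb EH$, between two cutoffs. Above $\mu\mathbb EH\approx1$ it is bounded. Below $\mu\mathbb EH\approx\ln\ln N/\ln N$, fresher status no longer raises its order.
- ***Memory at the AP.*** Theorem 1 assumes, as in [1], that an AP does not track the tasks it has forwarded since its newest status was generated. It need not hold for a central dispatcher that does.
- ***Worst-case nature.*** The boundaries apply to every system in the model, but a particular system may gain much less from status. Our examples use very many task types, and those of Section VI-A have server-dependent demands. We do not give an efficient algorithm for maximizing $\alpha(\Lambda)$.
- ***Open cases.*** Tightness is proved only for independent windows. The constant $4$ is shown to be optimal only for zero delay and constant service times. We have not determined the sharp dependence on the number of resources or on the bit rate of the status stream.

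## VIII. Conclusion

We have bounded the success probability of every status-driven rule in terms of a product-form static benchmark, for any number of loss servers and any downward-closed resource constraints. The holding window gives one boundary and the number of servers gives the other. Each has an optimal constant in the regime specified above. In the setting of Theorem 5, they together determine the worst-case value of status up to a factor depending only on the target success probability.

## References

[1] J. Qi, C. Liu, R. Wang, J. Dong, and Y. Yu, "Closed-form and boundary expressions for task-success probability in status-driven systems," arXiv:2507.17195, 2025.

[2] J. Qi et al., "Decision-aware semantic state synchronization in compute-first networking," arXiv:2601.01086, 2026.

[3] J. Qi et al., "Update for decisions, not freshness: Goal-oriented status updating and selective offloading at the network edge," arXiv:2609.01082, 2026.

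[4] R. D. Yates et al., "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, 2021.

[5] M. Mitzenmacher, "How useful is old information?" *IEEE Trans. Parallel Distrib. Syst.*, 2000.

[6] R. Atar and D. Lipshutz, "Heavy traffic limits for join-the-shortest-estimated-queue policy using delayed information," *Math. Oper. Res.*, 2021.

[7] S. He, Y. Yang, and Y. Yu, "Randomized routing to remote queues," arXiv:2505.04942, 2025.

[8] K. Xu and Y. Zhong, "Information and memory in dynamic resource allocation," arXiv:1904.08365, 2019.

[9] S. Moeller and B. Krishnamachari, "A theory of information architecture for networked decisions: Freshness, locality, and coordination," arXiv:2609.06351, 2026.

[10] R. Levi and A. Radovanović, "Provably near-optimal LP-based policies for revenue management in systems with reusable resources," *Oper. Res.*, 2010.

[11] G. Iyengar and K. Sigman, "Exponential penalty function control of loss networks," *Ann. Appl. Probab.*, 2004.

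[12] D. Bertsimas and T. Chryssikou, "Bounds and policies for dynamic routing in loss networks," *Oper. Res.*, 1999.

[13] N. Patel and D. Wajc, "Combinatorial stationary prophet inequalities," *Proc. SODA*, 2024.

[14] A. Gupta, V. Nagarajan, and S. Singla, "Adaptivity gaps for stochastic probing: Submodular and XOS functions," *Proc. SODA*, 2017.

[15] J. Li, Y. Liu, and Y. Zhang, "Adaptivity gaps for stochastic probing with subadditive functions," *Proc. FOCS*, 2025.

[16] A. Rubinstein, "Beyond matroids: Secretary problem and prophet inequality with general constraints," *Proc. STOC*, 2016.

[17] A. Rubinstein and S. Singla, "Secretary, prophet, and stochastic probing via big-decisions-first," arXiv:2604.00437, 2026.

[18] H. Zhang, "Tight bounds for downward-closed prophet and secretary problems," arXiv:2611.16880, 2026.

[19] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. Springer, 1999.

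[20] E. Davies, M. Jenssen, W. Perkins, and B. Roberts, "On the average size of independent sets in triangle-free graphs," *Proc. Amer. Math. Soc.*, 2018.

[21] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[22] S. Zachary, "A note on insensitivity in stochastic networks," *J. Appl. Probab.*, 2007.

[23] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[24] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, 1988.
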